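# A SHORT PROOF OF THE BEN-TAL–TEBOULLE SMOOTHING BOUND

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g$ be a convex function, finite at the origin, whose rescalings $\varepsilon g(\cdot/\varepsilon)$ majorize its recession function. Ben-Tal and Teboulle showed, for closed $g$, that minimizing with the rescaling in place of the recession function costs at most $\varepsilon g(0)$ in objective value. We derive this bound from the definition of the recession function and one three-point convexity inequality. The proof uses no conjugates, limits, homogeneity or closedness.

## 1. INTRODUCTION

In this note we give a direct proof of the a priori error bound of Ben-Tal and Teboulle [2, Theorem 3.2]. The original proof rests on three theorems of convex analysis: biconjugation, the representation of a recession function as a support function, and its positive homogeneity. Our idea is to evaluate the supremum that defines the recession function at the very point where the smoothed objective evaluates $g$. A single use of convexity then replaces all three theorems. Section 2 sets up the problem, and Section 3 contains the proof. In Section 4 we compare it with earlier arguments and identify what is classical. The duality results of [2, Section 4] are not treated.

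Our notation follows Rockafellar [4]: $\operatorname{dom} g$ is the set where $g<+\infty$, and $g0^+$ is the recession function of $g$. No result from the literature is used in the proof.

## 2. THE SMOOTHED PROBLEM

Throughout, $g:\mathbb R^m\to(-\infty,+\infty]$ is convex and $0\in\operatorname{dom}g$. As in [2, (2.1)], its recession function is defined by

$$F(z)=(g0^+)(z)=\sup\{g(u+z)-g(u):u\in\operatorname{dom}g\}.\tag{2.1}$$

Let $f=(f_1,\dots,f_m)$ be any map from $\mathbb R^n$ to $\mathbb R^m$. For $\varepsilon>0$, the original problem and its approximation are

$$\inf_x\ \{G(x):=F(f(x))\},\tag{P}$$

$$\inf_x\ \{G_\varepsilon(x):=\varepsilon g(f(x)/\varepsilon)\}.\tag{P$_\varepsilon$}$$

**2.1. EXAMPLE.** The choice $g(y)=\sum_i\sqrt{1+y_i^2}$ gives $F(z)=\sum_i|z_i|$, so (P) is an $\ell_1$-norm problem [2, Example 2.1].

**2.2. EXAMPLE.** The choice $g(y)=\log\sum_i e^{y_i}$ gives $F(z)=\max_i z_i$, so (P) is a min-max problem [2, Example 2.2].

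## 3. ERROR ANALYSIS

We begin with a pointwise estimate.

**3.1. LEMMA.** *For every $z\in\mathbb R^m$ and $\varepsilon>0$,*

$$\varepsilon g(z/\varepsilon)\le F(z)+\varepsilon g(0).$$

*Proof.* Put $u=z/\varepsilon$. Then $u=\frac1{1+\varepsilon}(u+z)+\frac{\varepsilon}{1+\varepsilon}\,0$, so convexity gives

$$(1+\varepsilon)g(u)\le g(u+z)+\varepsilon g(0).$$

If $g(u)$ is finite, subtract it and use (2.1):

$$\varepsilon g(u)\le g(u+z)-g(u)+\varepsilon g(0)\le F(z)+\varepsilon g(0).$$

This settles the case of real-valued $g$. In general we may assume $F(z)<+\infty$, and then $g(u)$ is again finite: by (2.1), the convex set $\operatorname{dom}g$ contains $0,z,2z,\dots$ in turn, hence the whole ray, hence $u$. □

The error bound follows at once.

**3.2. THEOREM.** *Let $g$ be convex with $g(0)$ finite, and assume that*

$$\varepsilon g(z/\varepsilon)\ge F(z)\qquad\text{for all }\varepsilon>0,\ z\in\mathbb R^m.\tag{A}$$

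*Let $\varepsilon>0$, let $x^*$ minimize $G$, and let $x^*_\varepsilon$ minimize $G_\varepsilon$. Then*

$$G(x^*)\le G(x^*_\varepsilon)\le G(x^*)+\varepsilon g(0).$$

*Equivalently, when the optimal value of* (P) *is finite,* $0\le G(x^*_\varepsilon)-G(x^*)\le\varepsilon g(0)$.

*Proof.* We have

$$G(x^*)\le G(x^*_\varepsilon)\le G_\varepsilon(x^*_\varepsilon)\le G_\varepsilon(x^*)\le G(x^*)+\varepsilon g(0).$$

The four steps use, in order, the minimality of $x^*$, assumption (A), the minimality of $x^*_\varepsilon$, and Lemma 3.1 at $z=f(x^*)$. □

This is [2, Theorem 3.2] with the same constant and without the hypothesis that $g$ is closed. The argument is unchanged if $x$ ranges over an arbitrary set and $\mathbb R^m$ is replaced by any real vector space.

**3.3. EXAMPLE.** Assumption (A) holds in Examples 2.1 and 2.2, since $\sqrt{\varepsilon^2+z_i^2}\ge|z_i|$ and $\varepsilon\log\sum_i e^{z_i/\varepsilon}\ge\max_i z_i$. We recover the bounds $\varepsilon m$ and $\varepsilon\log m$ of [2].

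**3.4. EXAMPLE.** The bound can be attained. Take $m=n=1$, $f(x)=x$ and $g(y)=\max\{1,|y|\}$. Then $G(x)=|x|$ and $G_\varepsilon(x)=\max\{\varepsilon,|x|\}$, and (A) holds. The minimizers $x^*=0$ and $x^*_\varepsilon=\varepsilon$ give $G(x^*_\varepsilon)-G(x^*)=\varepsilon=\varepsilon g(0)$.

## 4. EARLIER PROOFS

The chain of inequalities in Theorem 3.2 is the concluding step of [2], rearranged. The inequality of Lemma 3.1 is also known. The simplification lies in its proof, which we compare with the three earlier routes known to us.

**4.1. REMARK (conjugates).** In [2] the estimate comes from the identity $g=g^{**}$ [4, Theorem 12.2], the formula expressing $F$ as the support function of $\operatorname{dom}g^*$ [4, Theorem 13.3], and the homogeneity of $F$ [4, Theorem 8.5]. The first two depend on separation of convex sets and require $g$ to be closed.

**4.2. REMARK (infimal convolution).** Beck and Teboulle [1] treat this smoothing, for $g$ with Lipschitz gradient, by identifying it with an infimal convolution smoothing of $F$. The estimate is then a consequence of that identification.

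**4.3. REMARK (recession calculus).** The shortest earlier route, and the closest to ours, is to quote [4, Theorem 8.5]. This can be done in two ways.

- Combine $g(w)\le g(0)+F(w)$ with the homogeneity relation $F(z/\varepsilon)=F(z)/\varepsilon$.
- For closed $g$, use that the quotient $(g(tz)-g(0))/t$ increases to $F(z)$ as $t\to\infty$.

These facts are recalled in [5, Section 1], and the monotonicity is used for perspective functions in [3, Section 2.4]. In either version the quoted theorem does the work, since it turns the unit steps of (2.1) into steps of arbitrary length. In [4] this is achieved through the recession cone of the epigraph.

Lemma 3.1 needs no such passage. It compares the slope of $t\mapsto g(tz)$ on $[0,1/\varepsilon]$ with its slope on the adjacent interval $[1/\varepsilon,1/\varepsilon+1]$, and the second slope is already one of the terms in (2.1). For real-valued $g$, the lemma thus uses one instance of convexity and one term of the supremum.

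The comparison of adjacent slopes is the classical three-chord inequality. The sentence on $\operatorname{dom}g$, needed only for extended-valued $g$, is the ray argument of [4, Theorem 8.1]. We know of no earlier proof of the error bound along these lines, although so elementary an argument for the lemma may be folklore.
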